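\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Sample Complexity under Recursive Entropic Risk:\\ Risk Aversion Is Cheaper than Risk Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading term, including its constant, of the minimax sample complexity of discounted reinforcement learning under the recursive entropic risk measure with a generative model. Fix the risk parameter $\beta\ne0$, the discount factor $\gamma$ and the accuracy $\eps$. As the numbers $S$ of states and $A$ of actions grow, $(1+o(1))SA\log(S/\delta)/I(\eps)$ adaptively chosen samples are necessary and sufficient to find an $\eps$-optimal policy with probability $1-\delta$. Here $I(\eps)$ is the least total relative entropy between two Markov chains whose values differ by $\eps$. For learning the optimal value function, $I(2\eps)$ replaces $I(\eps)$. We compute $I$ up to universal factors, and we find its exact asymptotics as $\gamma\to1$ for every fixed $\eps$. The answer depends on the sign of $\beta$: a risk-averse agent needs fewer samples than a risk-seeking one, by a factor of order $1+|\beta|\eps$. No algorithm that allocates its samples in advance can obtain this gain.
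\end{abstract}

\section{Introduction}

Most of the theory of reinforcement learning (RL) ranks policies by their expected return. This criterion gives little weight to rare outcomes, even when they are what the decision maker cares about most. A classical alternative is the entropic risk measure (ERM) \cite{HM}, whose parameter $\beta$ makes the agent risk-averse if $\beta>0$ and risk-seeking if $\beta<0$. In a discounted Markov decision process (MDP), the ERM can be applied once to the whole return, or recursively to the continuation value at each step. We consider the recursive objective, which has a Bellman equation and stationary optimal policies \cite{BG,MT}.

Mortensen and Talebi \cite{MT} gave the first sample complexity bounds for this problem with a generative model. Write
\[
H=\frac1{1-\gamma},\qquad b=|\beta|,\qquad K=e^{bH}.
\]
Their upper bounds grow like $K^2$ and their lower bounds like $K$. Bahrami, Mortensen and Talebi \cite{BMT} reduced $K^2$ to $K$. This left a gap of $H^2$ for value learning and $H^2\min\{S,H^2\}$ for policy learning, apart from logarithms and constants. The lower bounds cover only $b\eps\le1/40$, and all of these bounds are the same for $\beta$ and $-\beta$.

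\subsection{Main Contributions and Paper Organization}

For large MDPs we close the gap down to a factor $1+o(1)$, without assuming that $\eps$ is small. We introduce an adaptive algorithm, Screen-and-Verify Value Iteration (SV-VI), and prove a matching lower bound for all adaptive algorithms (Theorems \ref{thm:upper} and \ref{thm:lower}). Together they show that, as $S,A\to\infty$, the sample complexities of learning a policy and of learning $V^*$ are
\[
(1+o(1))\frac{SA\log(S/\delta)}{I(\eps)}\qquad\text{and}\qquad(1+o(1))\frac{SA\log(S/\delta)}{I(2\eps)},
\]
respectively. The constant $I$ is an infimum over Markov chains of all sizes (Definition \ref{def:I}).

Theorem \ref{thm:I} evaluates this infimum. In particular, as $\gamma\to1$,
\begin{equation}\label{eq:J}
I(\eps)\sim\frac{J_\pm(b\eps)}{HK},\qquad J_\pm(t):=\inf_{y>0}d_\pm\big(ye^y,(y+t)e^{y+t}\big),
\end{equation}
where $\pm$ is the sign of $\beta$ and
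\[
d_+(x,x')=x'\log\frac{x'}x-x'+x,\qquad d_-(x,x')=d_+(x',x).
\]
In this limit we also obtain the exact constant for learning $Q^*$ (Corollary \ref{cor:Q}). For small $t$, both $1/J_+(t)$ and $1/J_-(t)$ behave like $(\sqrt2-1)e^{1-\sqrt2}\,t^{-2}$. However, $J_+(t)>J_-(t)$ for every $t>0$, and the ratio grows like $t$. Theorem \ref{thm:nonadaptive} shows that this gain for risk-averse agents requires adaptive sampling. No refinement of the analysis of the plug-in algorithm of \cite{MT,BMT} could therefore give our bound.

These results are asymptotic in $S$ and $A$. As a complement, Theorem \ref{thm:finite} gives a bound for all $S$ and $A$ that also improves on \cite{BMT}. Table \ref{tab} compares the main results with earlier work.

Section \ref{sec:related} discusses the literature, and Section \ref{sec:background} sets up the problem. Section \ref{sec:alg} describes the algorithms. Their guarantees are stated in Section \ref{sec:analysis} and proved in Section \ref{sec:proofs}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} lists open questions. The evaluation of $I$ and the remaining proofs are in the appendix.

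\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|c|c|c}
\toprule
Problem & Upper bound \cite{BMT} & Lower bound \cite{MT} & This paper (upper and lower)\\
\midrule
Value learning & $\widetilde O\big(\frac{SAH^2K}{b^2\eps^2}\big)$ & $\widetilde\Omega\big(\frac{SAK}{b^2\eps^2}\big)$ & $(1+o(1))\frac{SAHK\log(S/\delta)}{J_\pm(2b\eps)}$\\[2mm]
Policy learning & $\widetilde O\big(\frac{SAH^2K}{b^2\eps^2}\min\{S,H^2\}\big)$ & $\widetilde\Omega\big(\frac{SAK}{b^2\eps^2}\big)$ & $(1+o(1))\frac{SAHK\log(S/\delta)}{J_\pm(b\eps)}$\\
\bottomrule
\end{tabular}
\caption{Earlier bounds are shown for small $\eps$. In the last column, $\beta$ and $\eps$ are arbitrary, $S,A\to\infty$, and then $\gamma\to1$. For learning $Q^*$, we take $A$ at most polynomial in $S$.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Risk-neutral discounted RL.} The minimax rate with a generative model is $SAH^3/\eps^2$ up to logarithms \cite{AMK,SWWYY,AKY,LWCC}. We borrow three ideas from this line: hard instances with a self-loop \cite{AMK}, iterates that remain below the value of an accompanying policy \cite{SWWYY}, and the removal of statistical dependence by making a state absorbing \cite{AKY}.

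\paragraph{Best arm selection.} Median Elimination \cite{EMM} finds an $\eps$-optimal arm at the optimal rate \cite{MaT}. Hassidim, Kupfer and Singer \cite{HKS} reach the leading term $\frac n{2\eps^2}\log\frac1\delta$ for $n$ arms, and prove it optimal among elimination algorithms. SV-VI follows their principle of reserving accurate estimation for a small fraction of the candidates. In an MDP, the screening samples must also be reused across Bellman iterations, and errors at different states interact.

\paragraph{Risk-sensitive RL.} The closest works are \cite{MT,BMT}. Recursive optimized certainty equivalents are studied in \cite{MT2}. For finite-horizon entropic risk with trajectory data, Essakine and Vernade \cite{EV} give bounds that match up to logarithms when $b\eps$ is small, and differ by a factor exponential in $b\eps$ otherwise. Like them, we use the exponential form of the Bellman equation emphasized by Fei et al.\ \cite{Fei}.

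\section{Background}\label{sec:background}

\paragraph{Notations.} For a distribution $p$ on a finite set, $pf=\sum_xp(x)f(x)$. The norm $\|\cdot\|$ is the max-norm, and $L=\log(S/\delta)$. We write $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Both $h^2(p,q)$ and $\|p-q\|_{\rm TV}^2$ are at most $\KL(p\|q)$, and for every $f$,
\begin{equation}\label{eq:DV}
\KL(p\|q)\ge pf-\log q(e^f)\ge pf-q(e^f-1).
\end{equation}

\subsection{Entropic Risk Preferences}

Let $\rho(p,v)=-\beta^{-1}\log p(e^{-\beta v})$. This is an increasing function of the expected utility $p(-\beta^{-1}e^{-\beta v})$. For $v,v'$ with values in $[0,H]$, differentiation gives
\begin{equation}\label{eq:Lip}
|\rho(p,v)-\rho(q,v)|\le\tfrac Kb\|p-q\|_{\rm TV},\qquad|\rho(p,v)-\rho(p,v')|\le K\,p|v-v'|.
\end{equation}
Call $f:\R^S\to\R$ \emph{admissible} if it is nondecreasing and $f(v+c)=f(v)+c$ for all constants $c$. Admissible functionals are $1$-Lipschitz, and $\rho(p,\cdot)$ is admissible.

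\subsection{Value Function and Q-function}

An MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, known rewards $R(s,a)\in[0,1]$ and unknown transition laws $P_{s,a}$. For admissible $(f_{s,a})$, the system
\begin{equation}\label{eq:Bellman}
Q(s,a)=R(s,a)+\gamma f_{s,a}(V),\qquad V(s)=\max_aQ(s,a)
\end{equation}
is the fixed-point equation of a monotone contraction. It thus has a unique solution, which lies above every subsolution and below every supersolution. We refer to this as \emph{comparison}. For $f_{s,a}=\rho(P_{s,a},\cdot)$ the solution is $(Q^*,V^*)$, and a greedy policy $\pi^*$ is optimal \cite{MT}. Replacing the maximum by the action $\pi(s)$ gives $(Q^\pi,V^\pi)$. A \emph{chain} is an MDP with one action, and $V_P$ denotes its value.

\subsection{Learning Performance}

An algorithm queries pairs $(s,a)$, possibly adaptively and at random, and receives independent draws from $P_{s,a}$. It is \emph{non-adaptive} if the number of queries at each pair is fixed in advance.

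\begin{definition}[Sample complexity]
$T_\pi(\eps)$ is the least $T$ for which some algorithm makes at most $T$ queries and, in every MDP with $S$ states and $A$ actions, returns $\pi:\cS\to\cA$ with $\|V^*-V^\pi\|\le\eps$ with probability at least $1-\delta$. We define $T_V(\eps)$ and $T_Q(\eps)$ likewise, for estimating $V^*$ and $Q^*$ within $\eps$ in max-norm.
\end{definition}

Limits indexed by $S,A$ are taken as $\min\{S,A\}\to\infty$, uniformly in $\delta\in(0,\frac12]$, with $\beta,\gamma,\eps$ fixed.

\begin{definition}[Information constant]\label{def:I}
For $0<\eps<\gamma H$, let
\[
I(\eps)=\inf\Big\{\sum_x\KL(P^0_x\|P^1_x):\ V_{P^1}(x_0)-V_{P^0}(x_0)\ge\eps\text{ for some }x_0\Big\}.
\]
The infimum is over all pairs of finite chains with the same states and the same rewards in $[0,1]$.
\end{definition}

\section{Screen-and-Verify Value Iteration}\label{sec:alg}

SV-VI has parameters $N,k\in\mathbb N$ and $\eta,\sigma\in(0,1)$. For $v\in[0,H]^S$, let $q_v(s,a)=R(s,a)+\gamma\rho(P_{s,a},v)$. Define $\widehat q_v$ in the same way from an empirical kernel $\widehat P$.

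The algorithm uses a routine $\textsc{Verify}(s,\cB,v)$ for $\cB\subseteq\cA$. With probability at least $1-\delta'$, where $\delta'=\delta/(6kS)$, the routine returns $a\in\cB$ and a number $x$ such that
\begin{equation}\label{eq:verify}
\max_{a'\in\cB}q_v(s,a')-\eta\le x\le q_v(s,a).
\end{equation}
It draws at most $C_1|\cB|\log(1/\delta')$ fresh samples, where $C_1=C_1(\beta,\gamma,\eta)$.

To implement it, recall that among $n$ arms with values in $[0,1]$, Median Elimination finds an $\eta'$-optimal arm with probability $1-\delta''$ from $O(n\eta'^{-2}\log(1/\delta''))$ samples \cite{EMM}. Apply it to the bounded variables $-\beta^{-1}\exp(-\beta(R(s,a)/\gamma+v(s')))$, where $s'\sim P_{s,a}$. Their means $-\beta^{-1}e^{-\beta q_v(s,a)/\gamma}$ are an increasing bi-Lipschitz function of $q_v(s,a)$, so we can select an $\eta/2$-optimal action. Then estimate its value within $\eta/4$ by Hoeffding's inequality, and subtract $\eta/4$.

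\medskip\noindent\textbf{Algorithm 1 (SV-VI).}
\begin{enumerate}
\item Draw $N$ samples from every pair and form $\widehat P$. Set $V_0=0$ and choose $\pi_0$ arbitrarily.
\item For $j=0,\dots,k-1$ and every state $s$:
\begin{enumerate}
\item Let $\cB$ consist of the $\lceil\sigma A\rceil$ actions with the largest $\widehat q_{V_j}(s,\cdot)$. Set $(a,x)=\textsc{Verify}(s,\cB,V_j)$.
\item If $x<\min_{a'\in\cB}\widehat q_{V_j}(s,a')-2\eta$, replace $(a,x)$ by $\textsc{Verify}(s,\cA,V_j)$.
\item If $x>V_j(s)$, set $V_{j+1}(s)=\min\{x,H\}$ and $\pi_{j+1}(s)=a$. Otherwise keep the previous value and action.
\end{enumerate}
\item Return $(V_k,\pi_k)$.
\end{enumerate}

\paragraph{A non-adaptive variant.} For the bound at finite $S$ and $A$ we use \emph{Interval VI}, which is based on a variant of the median-of-means estimator. Draw $n'$ batches of $n$ samples at each pair $z=(s,a)$. For a batch with empirical law $\widehat p$, define
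\[
f^+(v)=\max_x\rho\Big(\frac{n\widehat p+\delta_x}{n+1},v\Big),\qquad f^-(v)=\min_x\rho\Big(\frac{n\widehat p+\delta_x}{n+1},v\Big),
\]
where $\delta_x$ is the point mass at $x$. Let $\widehat f^+_z(v)$ be the $\lceil n'/26\rceil$-th largest of the batch values $f^+(v)$. Let $\widehat f^-_z(v)$ be the $\lceil n'/26\rceil$-th smallest of the batch values $f^-(v)$. These functionals are admissible. Solve \eqref{eq:Bellman} with each family to obtain $\widehat Q^\pm$. Return $(\widehat Q^++\widehat Q^-)/2$ and a policy $\widehat\pi$ that is greedy for $\widehat Q^-$.

\section{Sample Complexity Analysis}\label{sec:analysis}

\subsection{Properties of the Information Constant}

The next two results are proved in Appendices \ref{app:tech} and \ref{app:I}.

\begin{lemma}\label{lem:cont}
On $(0,\gamma H)$, the function $I$ is positive, finite, nondecreasing and continuous.
\end{lemma}

With $t=b\eps/\gamma$ and $D=(K-1)^2/K$, define
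\[
\Psi_+(\eps)=\frac{te^t(1-e^{-t/H})}{D},\qquad\Psi_-(\eps)=\frac{\Psi_+(\eps)}{1+t}.
\]

\begin{theorem}[Value of the constant]\label{thm:I}
Let $\pm$ be the sign of $\beta$.
\begin{enumerate}
\item[(i)] If $\gamma\ge\frac12$ and $0<\eps\le\gamma H/2$, then $\frac1{96}\Psi_\pm(\eps)\le I(\eps)\le1400\,\Psi_\pm(\eps)$.
\item[(ii)] For all fixed $\beta\ne0$ and $\eps>0$, we have $\lim_{\gamma\to1}HK\,I(\eps)=J_\pm(b\eps)$, with $J_\pm$ as in \eqref{eq:J}.
\item[(iii)] The functions $J_\pm$ are continuous, and $J_+>J_-$ on $(0,\infty)$. As $t\to0$, $t^2/J_\pm(t)\to(\sqrt2-1)e^{1-\sqrt2}$. As $t\to\infty$, $J_+(t)\sim t^2e^t$ and $J_-(t)\sim te^t$.
\end{enumerate}
\end{theorem}

\subsection{Sample Complexity Upper Bounds}

\begin{theorem}[Sample complexity, policy and value learning]\label{thm:upper}
Let $\beta\ne0$, $\gamma\in(0,1)$ and $0<\eps<\gamma H$. With suitable parameters, SV-VI gives
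\[
\limsup_{S,A}\frac{T_\pi(\eps)}{SAL}\le\frac1{I(\eps)},\qquad\limsup_{S,A}\frac{T_V(\eps/2)}{SAL}\le\frac1{I(\eps)}.
\]
\end{theorem}

\begin{theorem}[Sample complexity, all $S$ and $A$]\label{thm:finite}
There is a universal constant $C$ such that, for all $S,A$, $\beta\ne0$, $\gamma\ge\frac12$, $0<\eps\le\gamma H/2$ and $\delta\in(0,1)$, Interval VI gives
\[
\max\{T_\pi(\eps),T_Q(\eps/2)\}\le\frac{C\,SA\log(2SA/\delta)}{\Psi_-(\eps)}.
\]
\end{theorem}

\begin{remark}
Since $1-e^{-t/H}\ge(1-e^{-t})/H$ and $e^t-1\ge t(1+t)/2$, we have $1/\Psi_-\le2HD/t^2$. The corresponding term in \cite{BMT} is $H^2D/t^2$. Theorem \ref{thm:finite} thus saves a factor $H$ for value learning and $H\min\{S,H^2\}$ for policy learning. As $\beta\to0$, both $1/\Psi_\pm$ tend to the risk-neutral rate $\gamma^2H^3/\eps^2$.
\end{remark}

\section{Proofs: Sample Complexity Upper Bounds}\label{sec:proofs}

We use Csisz\'ar's inequality \cite{Cs}. If $\widehat p$ is the empirical law of $N$ independent draws from $p$, and $\Gamma$ is a convex set of laws on a finite set, then
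\begin{equation}\label{eq:Cs}
\P(\widehat p\in\Gamma)\le\exp\big(-N\inf_{q\in\Gamma}\KL(q\|p)\big).
\end{equation}
The sets $\{q:\rho(q,v)<y\}$ and $\{q:\rho(q,v)>y\}$ are convex.

The first lemma passes from fixed vectors to the data-dependent solution of \eqref{eq:Bellman}. It adapts the absorbing construction of \cite{AKY}, but needs no discretization.

\begin{lemma}[Pinning one pair]\label{lem:pin}
Let $(\widehat Q,\widehat V)$ solve \eqref{eq:Bellman} for independent random admissible functionals $(\widehat f_z)$. Fix a pair $z$.
\begin{enumerate}
\item[(i)] Let $\widetilde f$ be a random admissible functional, independent of $(\widehat f_{z'})_{z'\ne z}$, with $\P(\widehat f_z(v)<y)\le\P(\widetilde f(v)<y)$ for all $v,y$. Then replacing $\widehat f_z$ by $\widetilde f$ does not decrease $\P(\widehat V(s_0)<c)$, for any $s_0$ and $c$.
\item[(ii)] Let $f$ be deterministic and admissible, with $\P(\widehat f_z(v)<f(v))\le\delta'$ for every fixed $v$. Then $\P(\widehat f_z(\widehat V)<f(\widehat V))\le\delta'$. The same holds with $>$ in place of $<$.
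\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the functionals at all other pairs. Replace the equation at $z$ by $Q(z)=u$, and let $v_u$ be the resulting state-value function. By comparison, $0\le v_{u'}-v_u\le u'-u$ for $u'\ge u$. For admissible $f$, the map $u\mapsto R(z)+\gamma f(v_u)-u$ is therefore strictly decreasing, with a unique zero $u(f)$. The solution with $f$ at $z$ is $v_{u(f)}$.

For (i), the set $\{u:v_u(s_0)<c\}$ equals $\{u<u_0\}$ for some $u_0\in[-\infty,\infty]$. For finite $u_0$, we have $u(f)<u_0$ exactly when $f(v_{u_0})<(u_0-R(z))/\gamma$, and the hypothesis applies. For (ii),
\[
\widehat f_z(\widehat V)<f(\widehat V)\iff u(\widehat f_z)<u(f)\iff\widehat f_z(v_{u(f)})<f(v_{u(f)}),
\]
and $v_{u(f)}$ is fixed under the conditioning. The reversed inequality is treated in the same way.
\end{proof}

The second lemma is a large deviation bound with the exact exponent, uniform in the number of states.

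\begin{lemma}[Dimension-free large deviations]\label{lem:LD}
Let $0<\eps_1<\gamma H$ and $0<\kappa<I(\eps_1)$. There is $N_0=N_0(\beta,\gamma,\eps_1,\kappa)$ with the following property. Take any chain $(r,P)$, form $\widehat P$ from $N\ge N_0$ samples per state, and let $U$ solve
\[
U(s)=r(s)+\gamma\min\{\rho(P_s,U),\rho(\widehat P_s,U)\}.
\]
Then $\P(U(s_0)<V_P(s_0)-\eps_1)\le e^{-N\kappa}$ for every $s_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to random radii.} Let $(E_s)$ be independent standard exponential variables, and put
\[
\widetilde f_s(v)=\min\{\rho(q,v):\KL(q\|P_s)\le E_s/N\}.
\]
Fix $v,y$, and let $\kappa_0=\inf\{\KL(q\|P_s):\rho(q,v)<y\}$. If $\rho(P_s,v)<y$, then $\widetilde f_s(v)<y$ surely. Otherwise, \eqref{eq:Cs} gives
\[
\P\big(\min\{\rho(P_s,v),\rho(\widehat P_s,v)\}<y\big)\le e^{-N\kappa_0}=\P(E_s/N>\kappa_0)\le\P(\widetilde f_s(v)<y).
\]
By Lemma \ref{lem:pin}(i), applied at each state in turn, it suffices to prove the bound for the solution associated with $(\widetilde f_s)$. Choosing minimizers at that solution shows that it equals $V_{P'}$, for a chain $P'$ with $\KL(P'_s\|P_s)\le E_s/N$ for all $s$.

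\emph{Step 2: heavy and light states.} By Lemma \ref{lem:cont}, choose $\eps_0<\eps_1$ and $\kappa_1$ with $\kappa<\kappa_1<I(\eps_0)$. Choose $n$, and then $\zeta\in(0,1)$, such that
\begin{equation}\label{eq:zeta}
2\gamma^nH+\frac{nK^{n+1}}b\cdot\frac{n\kappa_1+1}{\log(1/\zeta)}\le\eps_1-\eps_0.
\end{equation}
Let $\mu=\frac1n\sum_{i<n}P^i(s_0,\cdot)$ and $\tau=\zeta^2/(2\kappa_1)$. Call $s$ \emph{heavy} if $\mu(s)\ge\tau$, and \emph{light} otherwise. Consider the event
\begin{equation}\label{eq:event}
\sum_{s\text{ heavy}}E_s\le N\kappa_1,\qquad\sum_{s\text{ light}}\mu(s)E_s\le N\zeta^2.
\end{equation}
There are at most $1/\tau$ heavy states. Apply Chernoff's bound to the first sum with a parameter $c\in(\kappa/\kappa_1,1)$, and to the second with parameter $1/(2\tau)$. The event \eqref{eq:event} then fails with probability at most
\[
(1-c)^{-1/\tau}e^{-cN\kappa_1}+e^{1/\tau}e^{-N\kappa_1}.
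\]
This is at most $e^{-N\kappa}$ for large $N$, independently of the chain.

\emph{Step 3: the loss on \eqref{eq:event}.} Let $P''$ agree with $P'$ at heavy states and with $P$ at light states. Then $\sum_s\KL(P''_s\|P_s)\le\kappa_1<I(\eps_0)$, so $V_{P''}(s_0)>V_P(s_0)-\eps_0$.

For a path $s_0,\dots,s_{n-1}$, put $Z=\frac1n\sum_{i<n}\|P'_{s_i}-P''_{s_i}\|_{\rm TV}\in[0,1]$. Truncating both values after $n$ steps and iterating \eqref{eq:Lip} gives
\[
|V_{P'}(s_0)-V_{P''}(s_0)|\le2\gamma^nH+\frac{nK^{n+1}}b\,\E_{P''}Z.
\]
By Cauchy--Schwarz, $\E_PZ\le\sum_{s\text{ light}}\mu(s)\sqrt{E_s/N}\le\zeta$. Hence $\E_Pe^{Z\log(1/\zeta)}\le2$. The relative entropy of the path law under $P''$ with respect to that under $P$ is at most $n\kappa_1$. So \eqref{eq:DV} yields $\E_{P''}Z\le(n\kappa_1+1)/\log(1/\zeta)$, and \eqref{eq:zeta} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

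\begin{proof}
Fix $0<\kappa<I(\eps)$ and $\sigma\in(0,1)$. Choose $\eps_1<\eps$ with $I(\eps_1)>\kappa$. Set $\eta=(\eps-\eps_1)/(3H)$, take $k$ with $\gamma^k\le\eta$, and let $N=\lceil\kappa^{-1}\log(3S/\delta)\rceil$. Call a pair \emph{overrated at $v$} if $\widehat q_v>q_v+\eta$ at that pair. For large $S$, each of the following events has probability at least $1-\delta/3$:
\begin{enumerate}
\item[(E1)] Every call of \textsc{Verify} satisfies \eqref{eq:verify}.
\item[(E2)] The function $U$ of Lemma \ref{lem:LD}, for the chain of $\pi^*$, satisfies $U\ge V^*-\eps_1$.
\item[(E3)] At every $v\in[0,H]^S$, at most $\sigma^2SA$ pairs are overrated.
\end{enumerate}
The first two claims follow from union bounds. For the third, take an $\eta/4$-net of $[0,H]^S$ of size $C_2^S$. A pair overrated at $v$ has $\widehat q>q+\eta/2$ at the nearest net point. At a fixed net point these events are independent across pairs, and each has probability at most $e^{-cN}$ by Hoeffding's inequality. Here $C_2$ and $c>0$ depend only on $\beta,\gamma,\eta$. So (E3) fails with probability at most $C_2^S2^{SA}e^{-cN\sigma^2SA}$. For large $S$, this is at most $e^{-\kappa N}\le\delta/3$. From now on, assume all three events.

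\emph{Correctness.} The $V_j$ are nondecreasing in $j$. By \eqref{eq:verify} and induction, $V_j(s)\le q_{V_j}(s,\pi_j(s))$ for all $s$. Comparison gives $V_k\le V^{\pi_k}$.

Next, consider state $s$ in round $j$, and let $a^*=\pi^*(s)$. If $a^*\in\cB$ or step (b) is triggered, then $x\ge q_{V_j}(s,a^*)-\eta$. Otherwise $x\ge\min_{\cB}\widehat q_{V_j}(s,\cdot)-2\eta\ge\widehat q_{V_j}(s,a^*)-2\eta$. In either case,
\[
V_{j+1}(s)\ge\min\{q_{V_j}(s,a^*),\widehat q_{V_j}(s,a^*)\}-2\eta.
\]
Thus $\max(U-V_{j+1})\le\gamma\max(U-V_j)+2\eta$, and $V_k\ge U-3\eta H$. Altogether,
\[
V^*-\eps\le V_k\le V^{\pi_k}\le V^*.
\]
So $\pi_k$ is $\eps$-optimal, and $V_k+\eps/2$ estimates $V^*$ within $\eps/2$.

\emph{Number of samples.} If step (b) is triggered, then by \eqref{eq:verify} every action in $\cB$ is overrated at $V_j$. By (E3), this happens at no more than $\sigma S$ states per round. The total number of samples is therefore at most
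\[
SAN+kC_1S(2\sigma A+1)\log(6kS/\delta).
\]
We halt the algorithm if it would exceed this number. Dividing by $SAL$ gives the limit $1/\kappa+2\sigma kC_1$. Since $k$ and $C_1$ do not depend on $\sigma$, we may let $\sigma\to0$ and then $\kappa\uparrow I(\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

We need the following lemma, proved in Appendix \ref{app:I}.

\begin{lemma}[Smoothness in Hellinger distance]\label{lem:smooth}
Let $\gamma\ge\frac12$ and $0<\eps\le\gamma H/2$. If two chains with the same rewards satisfy $h^2(P_s,P'_s)<\Psi_-(\eps)/96$ for all $s$, then $\|V_P-V_{P'}\|<\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $F_z^+(v)$ and $F_z^-(v)$ be the maximum and minimum of $\rho(q,v)$ over the ball $h(q,P_z)\le4/\sqrt n$. Fix $v$ and one batch at $z$.

Feige's inequality \cite{Fe} states that independent nonnegative variables $Z_1,\dots,Z_n$ of mean one satisfy $\P(\sum_iZ_i<n+1)\ge1/13$. Apply it, after normalization, to the difference between the largest utility and the sampled utility. This gives $\P(f^+(v)\ge\rho(P_z,v))\ge1/13$, which is trivial if that difference has mean zero.

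By \eqref{eq:Cs}, except with probability $e^{-4}<1/52$, there is $q$ with $\KL(q\|P_z)\le4/n$ and $\rho(q,v)\ge\rho(\widehat p,v)$. Mixing the same point mass into $q$ and $\widehat p$ preserves this order, and moves $q$ by at most $\sqrt{2/n}$ in $h$. Hence $\P(f^+(v)>F_z^+(v))<1/52$. The symmetric statements hold for $f^-$.

By Hoeffding's inequality over the batches, each inequality in
\[
F_z^-(v)\le\widehat f_z^-(v)\le\rho(P_z,v)\le\widehat f_z^+(v)\le F_z^+(v)
\]
fails with probability at most $e^{-cn'}$, for a universal $c>0$. Take $n'=\lceil c^{-1}\log(4SA/\delta)\rceil$. By Lemma \ref{lem:pin}(ii), with probability at least $1-\delta$ the first two inequalities hold at $\widehat V^-$ and the last two at $\widehat V^+$, for all $z$. Let $Q^\pm$ solve \eqref{eq:Bellman} for $F^\pm$. Comparison gives
\[
Q^-\le\widehat Q^-\le Q^{\widehat\pi}\le Q^*\le\widehat Q^+\le Q^+.
\]

Choosing optimizers in the balls shows that $Q^\pm$ are the optimal Q-values of MDPs $P^\pm$ with $h^2(P_z^+,P_z^-)\le64/n$. If $\pi$ is optimal for $P^+$, then $Q^+-Q^-\le Q^\pi_{P^+}-Q^\pi_{P^-}$. These two Q-values are values of chains on $\cS\times\cA$. By Lemma \ref{lem:smooth}, they differ by less than $\eps$ once $n>64\cdot96/\Psi_-$. Rounding $n$ is harmless, because $D\ge(e^t-e^{-t})^2$ and $t/(1+t)\le1-e^{-t}$ give $\Psi_-\le1$.
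\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

The first lower bound shows that Theorem \ref{thm:upper} is exact. The second shows that adaptivity is needed to attain it.

\begin{theorem}[Lower bound for adaptive algorithms]\label{thm:lower}
Let $\beta\ne0$, $\gamma\in(0,1)$ and $0<\eps<\gamma H$. Then
\[
\liminf_{S,A}\frac{T_\pi(\eps)}{SAL}\ge\frac1{I(\eps)},\qquad\liminf_{S,A}\frac{T_V(\eps/2)}{SAL}\ge\frac1{I(\eps)}.
\]
\end{theorem}

\begin{theorem}[Lower bound for non-adaptive algorithms]\label{thm:nonadaptive}
Let $\beta>0$, $\gamma/\beta\le\eps\le\gamma H/2$, $S,A\ge2$ and $\delta\le\frac12$. A non-adaptive algorithm that returns an $\eps$-optimal policy with probability at least $1-\delta$ in every MDP uses at least
\[
\frac{(S-1)A}{32\,\Psi_-(\eps)}\log\frac{S-1}{8\delta}
\]
samples.
\end{theorem}

For $\gamma\ge\frac12$ and large $S,A$, this exceeds $T_\pi(\eps)$ by a factor of order $\beta\eps$, by Theorems \ref{thm:I}(i) and \ref{thm:upper}. The factor can be of order $\beta H$.

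\paragraph{Proof sketch.} Full proofs are in Appendix \ref{app:lower}. For Theorem \ref{thm:lower}, we build many blocks in which every policy behaves like a chain $P^0$. In a small fraction of them we hide one policy that behaves like a better chain $P^1$, as with the planted arm of \cite{MaT}. A learner could gain by concentrating on the most informative states of the chain. We prevent this by replicating each state in proportion to its relative entropy.

\paragraph{Algorithmic intuition.} Overrating an action costs little, because verification detects the mistake. The leading term is set by the chance of underrating a good action. For a risk-seeking agent, this happens when a rare reward fails to appear. For a risk-averse agent, a rare disaster must appear far too often, which is much less likely. A non-adaptive risk-averse learner cannot verify, so it must also guard against disasters that fail to appear.

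\begin{corollary}[Learning $Q^*$]\label{cor:Q}
Fix $\beta\ne0$, $\eps>0$ and $a>0$. Let $c_\gamma$ be any limit point of $T_Q(\eps)/(SAL)$ as $S,A\to\infty$ with $A\le S^a$. Then $c_\gamma\sim HK/J_\pm(2b\eps)$ as $\gamma\to1$.
\end{corollary}

\begin{proof}
Since $T_Q\ge T_V$, we have $c_\gamma\ge1/I(2\eps)$. Conversely, let $0<\eta<\min\{\eps,1/b\}$. Estimate $V^*$ within $\eps-\eta$, with failure probability $\delta/2$, and clip the estimate $\widehat V$ to $[0,H]$. The largest and smallest values of $e^{-\beta\widehat V}$ have ratio at most $K$. By the multiplicative Chernoff bound, $\lceil12K(b\eta)^{-2}\log(4SA/\delta)\rceil$ fresh samples per pair estimate $q_{\widehat V}$ within $\eta$, except with probability $\delta/2$. Hence
\[
c_\gamma\le\frac1{I(2\eps-2\eta)}+\frac{12(1+a)K}{(b\eta)^2}.
\]
Divide by $HK$, let $\gamma\to1$ and then $\eta\to0$, and use Theorem \ref{thm:I}.
\end{proof}

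\section{Concluding Remarks}\label{sec:conclusion}

We found the exact leading term of the sample complexity of policy learning and state-value learning under recursive ERM at fixed accuracy. For long horizons we reduced its constant to a scalar minimization, which also gives the constant for Q-values. The result depends on the sign of $\beta$, and for risk-averse agents adaptive sampling gains an unbounded factor.

Several questions remain. Our proof of Theorem \ref{thm:upper} needs very large $S$ and $A$ before the leading term dominates, and the true lower-order terms are unknown. We have not determined the exact constant for a fixed number of actions, or for $Q^*$ at fixed $\gamma$. Finally, our proof shows that two-state chains attain $I$ as $\gamma\to1$. We do not know whether they do so for every $\gamma$.

\appendix

\section{Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:cont}}

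Monotonicity is clear. By \eqref{eq:Lip} and contraction,
\begin{equation}\label{eq:TV}
\|V_{P^1}-V_{P^0}\|\le\tfrac{HK}b\max_x\|P^1_x-P^0_x\|_{\rm TV},
\end{equation}
which gives positivity. Let $s^G$ and $s^B$ be absorbing states with rewards $1$ and $0$. For finiteness, let $x_0$ lead to $s^B$ under $P^0$. Under $P^1$, let it lead to $s^B$ with a small positive probability, and otherwise to $s^G$. The gap then approaches $\gamma H$.

For continuity, fix $\eps$ and a small $\eta>0$. Take a pair whose gap $\Delta$ at $x_0$ lies in $[\eps-\eta,\eps+\eta]$, and adjoin $s^G,s^B$. Mix $\delta_{s^G}$ into $P^1_{x_0}$ and $\delta_{s^B}$ into $P^0_{x_0}$, each with weight $u$. The old values are a subsolution and a supersolution of the respective new equations. The slope of the utility varies by a factor of at most $K$ on $[0,H]$. So one application of the new operators shows that the gap grows by at least $u(\gamma H-\Delta)/K$.

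Now move mass $u^2$ from $s^G$ to $s^B$ in $P^1_{x_0}$. By \eqref{eq:TV}, this changes the gap by $O(u^2)$. By joint convexity, the total relative entropy has grown by at most $u\log(1/u)$. Taking $u=C\eta$, with $C=C(\beta,\gamma,\eps)$ large, gives $I(\eps+\eta)\le I(\eps-\eta)+u\log(1/u)$ for all small $\eta$. \qed

\subsection{A Maximum Principle}

For a chain, put $W=e^{b(H-V)}$ if $\beta>0$, and $W=e^{bV}$ if $\beta<0$. Two chains $P,P'$ with the same rewards then satisfy
\begin{equation}\label{eq:W}
W_s=g_sm_s^\gamma,\quad W'_s=g_s(m'_s)^\gamma,\qquad m_s:=P_sW,\quad m'_s:=P'_sW',
\end{equation}
with $W_s,W'_s\in[1,K]$ and $g_s\in[1,K^{1-\gamma}]$. Define the \emph{cost} of state $s$ as $k_s=\KL(P'_s\|P_s)$ if $\beta>0$, and $k_s=\KL(P_s\|P'_s)$ if $\beta<0$. Then
\[
I(\eps)=\inf\Big\{\sum_sk_s:\ \Lambda:=\max_sW'_s/W_s\ge e^{b\eps}\Big\}.
\]

\begin{lemma}\label{lem:max}
Assume \eqref{eq:W}. Let $\Phi:[1,K]\to(0,\infty)$ be smooth, with $\log(\Phi(w)/w)$ convex and nondecreasing in $\log w$. Suppose $\Phi''\ge\nu\Phi'$ for some $\nu>0$. Let $s$ attain $\mu=\max_x\Phi(W'_x)/W_x$, and put
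\[
\Delta=\frac{\Phi(m'_s)}{\Phi'(m'_s)}\bigg[1-\Big(\frac{\Phi(K)}{K\mu}\Big)^{(1-\gamma)/\gamma}\bigg].
\]
Then $\KL(P'_s\|P_s)\ge\nu\Delta$ and $h^2(P_s,P'_s)\ge\nu'\Delta$, where $\nu'=\nu/(2+\nu(K-1))$.
\end{lemma}

\begin{proof}
Write $m=m_s$ and $m'=m'_s$. Since $W'_s\le K^{1-\gamma}(m')^\gamma$, the first hypothesis on $\Phi$ gives
\[
\mu=\frac{\Phi(W'_s)}{W'_s}\Big(\frac{m'}m\Big)^\gamma\le\Big(\frac{\Phi(K)}K\Big)^{1-\gamma}\Big(\frac{\Phi(m')}m\Big)^\gamma.
\]
Together with $P_s\Phi(W')\le\mu m$, this yields $\Phi(m')-P_s\Phi(W')\ge\Delta\Phi'(m')$.

Suppose that $\chi$ satisfies $\chi(m')=0$, $\chi'>0$ and $\chi''\le\nu\chi'$ on $[1,K]$. Then $\chi'/\Phi'$ is nonincreasing, so $\chi(w)\le\chi'(m')(\Phi(w)-\Phi(m'))/\Phi'(m')$. Hence $-P_s\chi(W')\ge\chi'(m')\Delta$.

For the first claim, take $\chi(w)=e^{\nu(w-m')}-1$, and apply \eqref{eq:DV} with $f=\nu(W'-m')$. For the second, take $\chi(w)=(1-\nu'(w-m'))^{-1}-1$ and $f=1+\chi(W')$. Then $P'_s(1/f)=1$, and the AM--GM inequality gives $h^2(P_s,P'_s)\ge2-P_sf-P'_s(1/f)=-P_s\chi(W')$.
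\end{proof}

\section{The Information Constant: Missing Proofs}\label{app:I}

\subsection{Proofs of Lemma \ref{lem:smooth} and Theorem \ref{thm:I}(i)}

Here $t=b\eps/\gamma\le\frac12\log K$, so $K-1\ge e^{2t}-1\ge2te^t$.

\paragraph{Lower bounds.} Suppose $\Lambda\ge e^{\gamma t}$. We apply Lemma \ref{lem:max} with
\[
\Phi(w)=we^{\tau a(w)},\qquad\tau=\frac{\gamma t}2,\qquad a(w)=\frac12\Big[\frac{w-1}{K-1}+\Big(\frac{w-1}{K-1}\Big)^2\Big].
\]
We have $\frac\tau{2(K-1)}\le\tau a'\le\frac{3\tau}{2(K-1)}\le\frac38e^{-t}$. Therefore
\[
\frac{\Phi''}{\Phi'}=\tau a'+\frac{\tau a'+\tau wa''}{1+\tau wa'}\ge\frac\tau{2(K-1)}+\frac\tau{2(K-1)^2}=\frac\tau{2D}=:\nu.
\]
Note that $\nu\ge t/(8D)$ and $2+\nu(K-1)\le3(1+t)$. Since $\mu\ge e^{\gamma t}$ and $\Phi(K)/K=e^\tau$, the bracket in $\Delta$ is at least $1-e^{-t/(2H)}\ge\frac12(1-e^{-t/H})$.

We claim that $m'_s\ge e^{t-1/e}$. Indeed, if $m'_s\le e^t$, then $a(W'_s)\le W'_s/K\le(m'_s/K)^\gamma\le e^{-t/2}$. The inequality $e^{\gamma t}\le\mu\le(m'_s)^\gamma e^{\tau a(W'_s)}$ then gives $\log m'_s\ge t-\frac t2e^{-t/2}\ge t-1/e$.

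It follows that $\Phi'(m'_s)/\Phi(m'_s)=1/m'_s+\tau a'(m'_s)\le2e^{-t}$. So $\Delta\ge\frac14e^t(1-e^{-t/H})$, and
\[
\KL(P'_s\|P_s)\ge\Psi_+/32,\qquad\KL(P_s\|P'_s)\ge h^2(P_s,P'_s)\ge\Psi_-/96.
\]
This proves the lower bounds on $I$. As $h$ is symmetric, it also proves Lemma \ref{lem:smooth}.

\paragraph{Upper bounds.} Consider a state with $g=1$. With probability $p$ it moves to an absorbing state with $W=K$, and otherwise it stays in place. Then $m=(1-p)m^\gamma+pK$. So $m=e^z$ exactly when
\begin{equation}\label{eq:psi}
\frac p{1-p}=\psi(z):=\frac{1-e^{-z/H}}{Ke^{-z}-1}.
\end{equation}
Let $p,p'$ correspond to $z=y$ and $z=y+t$. The two chains have $\Lambda=e^{\gamma t}=e^{b\eps}$.

Take $y=\min\{1,\frac14\log K\}$. On $[y,y+t]$ we have $(\log\psi)'(z)\le\frac1z+1+\frac1{\log K-z}\le\frac3y$. Put $\psi_1=\psi(y+t)$, $\ell=\log(\psi_1/\psi(y))$ and $\ell_1=\min\{1,\ell\}$. Then
\[
\ell\le\frac{3t}y,\qquad\ell_1\le\frac{4t}{y+t}\le\frac{4t}{y(1+t)},\qquad\psi_1\le\frac{y+t}t(1-e^{-t/H})\frac{2e^{t+1}}{Ky}.
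\]
The Bernoulli divergences satisfy $\KL(p'\|p)+\KL(p\|p')=(p'-p)\ell\le\psi_1\ell_1\ell$, and $\KL(p\|p')\le-\log(1-p')\le\psi_1$. Since $D\le16Ky^2$, we obtain
\[
\KL(p'\|p)\le\psi_1\ell_1\ell\le384e\,\Psi_+,\qquad\KL(p\|p')\le\psi_1\ell_1^2\le512e\,\Psi_-.
\]
Both constants are below $1400$. \qed

\subsection{The Functions $J_\pm$ and Proof of Theorem \ref{thm:I}(iii)}

Let $\Theta_+(\alpha)=\int_0^1e^{\alpha u}du$ on $[0,\infty)$, and $\Theta_-(\alpha)=\int_0^1(1-\alpha u)^{-1}du$ on $[0,1)$. Both are log-convex and increase from $1$ to $\infty$. We drop the sign when it plays no role. The inverse of $\Theta$ is concave, and we denote it by $\alpha(\theta)$. Direct maximization gives
\[
d(x,x')=\max_{\theta\ge1}\alpha(\theta)(x'-\theta x),\qquad x'>x>0.
\]
The maximizer is unique, depends smoothly on $x'/x$, and tends to infinity with $x'/x$. Let $\phi(w)=w\log w$. For $t,y>0$, substitute $\theta=e^t(1+tz)$ and define
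\begin{equation}\label{eq:G}
G_{t,y}(z)=\alpha(\theta)\big(\phi(e^{t+y})-\theta\phi(e^y)\big)=te^{t+y}\alpha(\theta)(1-yz).
\end{equation}
Thus $J(t)=\inf_yj(t,y)$, where $j(t,y)=\max_zG_{t,y}(z)$. Denote the maximizer by $z_*(t,y)$. It is continuous, and it tends to infinity as $y\to0$.

\begin{lemma}\label{lem:J}
The infimum defining $J(t)$ is attained in $(0,\frac12]$. The function $J$ is continuous and nondecreasing, and $J(0+)=0$. For $0<t_0<t$ and $y>0$,
\[
\max_{0\le z\le\bar z}G_{t,y}(z)\ge J(t)-J(t_0),\qquad\text{where }\ \bar z=\frac{1-e^{t_0-t}}{t(e^y-1)}.
\]
\end{lemma}

\begin{proof}
Log-convexity of $\Theta$ gives $\alpha'(\theta)/\alpha(\theta)\le1/(\theta\log\theta)$. For $z\ge0$, the inequality $(1+x)\log(1+x)\ge x$ then gives $\partial_z\log\alpha\le1/(1+(1+t)z)$. If $z_*>0$, stationarity says that this derivative equals $y/(1-yz_*)$ at $z_*$. Hence
\begin{equation}\label{eq:zstar}
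z_*>0\quad\Longrightarrow\quad(2+t)z_*\le\frac{1-y}y\le\frac1{e^y-1}.
\end{equation}

By the envelope theorem, $\partial_yj=te^{t+y}\alpha\cdot(1-(1+y)z_*)$, which is negative for small $y$. Also $j\ge G_{t,y}(0)\to\infty$ as $y\to\infty$. So a minimizer $y>0$ exists, and there $z_*=1/(1+y)$. By \eqref{eq:zstar}, it satisfies $y(2+t+y)\le1$, so $y\le\frac12$.

The function $j$ is increasing in $t$ and vanishes as $t\to0$, so the same holds for $J$. As an infimum of continuous functions, $J$ is upper semicontinuous. It is also lower semicontinuous. Indeed, the minimizers lie in $[0,\frac12]$, and $j$ extends continuously to $y=0$ with values in $[0,\infty]$.

At a minimizer $y$, differentiating with $\theta$ fixed gives
\[
\partial_t\log j=\frac{(1+y)(1+y+t)}t=\frac{1+t+y(2+t+y)}t\le\frac{2+t}t.
\]
This bounds the upper right derivative of $\log J$, so $J(t)/(t^2e^t)$ is nonincreasing. Put $c=(2+t)(1-e^{t_0-t})/t$. Convexity of $\lambda\log^2\lambda$ on $[1,\infty)$ gives $t_0^2e^{t_0}\ge(1-c)t^2e^t$. Consequently
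\[
J(t)-J(t_0)\le c'J(t),\qquad c':=\min\{1,c\}.
\]

If $z_*>0$, then $c'z_*\le\bar z$ by \eqref{eq:zstar}. Concavity of $\alpha$ gives $G_{t,y}(c'z_*)\ge c'G_{t,y}(z_*)\ge c'J(t)$. If $z_*\le0$, then by continuity there is $y_1\in(0,y]$ with $z_*(t,y_1)=0$. In that case $G_{t,y}(0)\ge G_{t,y_1}(0)=j(t,y_1)\ge J(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:I}(iii)]
Since $\Theta_+<\Theta_-$ on $(0,1)$, we have $d_+>d_-$ for $x'>x$. The infima are attained, so $J_+>J_-$.

As $t\to0$, we have $\alpha(\theta)\sim2(\theta-1)$. For fixed $z\ge0$, this gives $G_{t,y}(z)/t^2\to2e^y(1+z)(1-yz)$, uniformly in $y\in[0,\frac12]$. The supremum of this limit over $z$ is $e^y(1+y)^2/(2y)$, which is also the limit of $j(t,y)/t^2$ for fixed $y>0$. Passing to convergent subsequences of minimizers shows that $J(t)/t^2\to\min_ye^y(1+y)^2/(2y)$. The minimum is attained at $y=\sqrt2-1$, and equals $e^{\sqrt2-1}/(\sqrt2-1)$.

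As $t\to\infty$, the lower bounds follow from $J(t)\ge te^t\alpha(e^t)$, since $\alpha_+(e^t)\ge t$ and $\alpha_-(e^t)\to1$. For the upper bounds, take $y=1/t$ and use $d_+\le x'\log(x'/x)$ and $d_-\le x'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:I}(ii)}

In \eqref{eq:psi}, $HK\psi(z)\to ze^z$ locally uniformly as $\gamma\to1$. The two-state chains therefore give $\limsup HK\,I(\eps)\le J(b\eps)$.

For the converse, take $\gamma\to1$ along a sequence of systems \eqref{eq:W} with $\Lambda\ge e^{b\eps}$ and $HK\sum_sk_s=O(1)$. We must show that $\liminf HK\sum_sk_s\ge J(b\eps)$. Lemma \ref{lem:smooth}, applied with a large fixed accuracy, shows that $\Lambda=O(1)$.

Fix a small $\eta>0$. Multiply $W,W',K$ by $1+\eta$ and $g$ by $(1+\eta)^{1-\gamma}$, keeping the same names. This preserves \eqref{eq:W} and $\Lambda$, and ensures $W\ge1+\eta$. We still have $g=O(1)$ and $H/K\to0$.

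Let $\Phi_\alpha(w)=w\,\Theta(\alpha w/K)$. Apply \eqref{eq:DV} with $f=\alpha W'/K$ if $\beta>0$, and with $f=\log(1-\alpha W'/K)$ if $\beta<0$. In both cases,
\begin{equation}\label{eq:dual}
Kk_s\ge\alpha\big(m'_s-P_s\Phi_\alpha(W')\big).
\end{equation}

\paragraph{Step 1: large ratios occur at bounded values.} Lemma \ref{lem:max} applies to $\Phi_\alpha$ with $\nu=\alpha/K$. Here $\Phi_\alpha(K)/K=\Theta(\alpha)$, and $\Phi_\alpha(w)/\Phi'_\alpha(w)\ge w/\Phi'_\alpha(K)$, where $\Phi'_\alpha(K)$ depends only on $\alpha$. Let $s$ attain $\mu_\alpha=\max\Phi_\alpha(W')/W\ge\Lambda$.

Fix $\zeta>0$, and suppose $\mu_\alpha\ge\Theta(\alpha)+\zeta$. The lemma gives $k_s\ge h^2(P_s,P'_s)\ge c\,m'_s/(HK)$ for some $c=c(\alpha,\zeta)>0$. So $m'_s$ and $W'_s$ are bounded, and $\mu_\alpha=W'_s/W_s+o(1)$. It follows that, uniformly for $\alpha$ in compact subsets of the interior of its domain,
\begin{equation}\label{eq:mu}
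\mu_\alpha\le\max\{\Theta(\alpha)+\zeta,\ \Lambda+o(1)\}.
\end{equation}
The choice $\Theta(\alpha)=e^{b\eps/2}$ also yields a state $s_*$ with $W'_{s_*}/W_{s_*}=\Lambda-o(1)$ and $W_{s_*}=O(1)$.

\paragraph{Step 2: supporting lines.} For $\lambda\in[1+\eta,\Lambda-\eta]$, let
\[
\theta=\theta(\lambda)=\max_x\frac{W'_x-\lambda}{W_x-1},\qquad\ell(w)=\lambda+\theta(w-1).
\]
Then $W'\le\ell(W)$, with equality at every maximizing state $s$. Since $W\ge1+\eta$, we have $\theta=O(1)$. Evaluating at $s_*$ shows that eventually $\theta\ge\Lambda+\eta_1$, for some fixed $\eta_1>0$. Since $\ell(W_s)=W'_s\le\Lambda W_s$, both $W_s$ and $W'_s$ are bounded. These estimates, and those below, are uniform in $\lambda$ and $s$.

Fix $\zeta<\eta_1/2$, and let $\alpha=\alpha(\theta-2\zeta)$. By \eqref{eq:mu}, eventually $\Phi_\alpha(W')\le(\theta-\zeta)W$. This is at most $\ell(W)$ wherever $W\ge\theta/\zeta$. At the other states $W'$ is bounded, so $\Phi_\alpha(W')=W'+O(1/K)$. Thus $\Phi_\alpha(W')\le\ell(W)+O(1/K)$ everywhere, and \eqref{eq:dual} gives
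\[
Kk_s\ge\alpha\big[(m'_s-\theta m_s)-(W'_s-\theta W_s)\big]-O(1/K).
\]
By \eqref{eq:W}, $m'_s-\theta m_s=g_s^{-1/\gamma}\big((W'_s)^{1/\gamma}-\theta W_s^{1/\gamma}\big)$. Taylor expansion gives
\[
(W'_s)^{1/\gamma}-\theta W_s^{1/\gamma}=W'_s-\theta W_s+\frac{\phi(W'_s)-\theta\phi(W_s)+o(1)}H.
\]
This is eventually negative, because $W'_s-\theta W_s=\lambda-\theta\le-\eta_1$. The factor $g_s^{-1/\gamma}\le1$ can therefore only increase it. Since $\zeta$ is arbitrary, we conclude that
\begin{equation}\label{eq:vertex}
HKk_s\ge\alpha(\theta)\big(\phi(W'_s)-\theta\phi(W_s)\big)-o(1).
\end{equation}

\paragraph{Step 3: summing over states.} The function $\theta(\lambda)$ is a maximum of affine functions. So $[1+\eta,\Lambda-\eta]$ splits into intervals, each with its own maximizing state, and these states are distinct. Let $s$ correspond to the interval $[e^{t_0},e^t]$. Write $W_s=w=e^y$ and $W'_s=e^tw+r$. Here $r\ge0$, because $\theta(e^t)\ge e^t$. For $\lambda$ in this interval,
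\[
\theta(\lambda)=\theta_0+\frac r{w-1},\qquad\theta_0:=e^t+\frac{e^t-\lambda}{w-1}.
\]
Writing $\theta_0=e^t(1+tz)$, we see that $z$ ranges over the interval $[0,\bar z]$ of Lemma \ref{lem:J}. Convexity of $\phi$ and $\phi(1)=0$ give $\phi(e^tw+r)-\phi(e^tw)\ge r\phi(w)/(w-1)$. Therefore
\[
\phi(W'_s)-\theta(\lambda)\phi(w)\ge\phi(e^tw)-\theta_0\phi(w).
\]
Since $\alpha(\theta(\lambda))\ge\alpha(\theta_0)$ and $k_s\ge0$, inequality \eqref{eq:vertex} yields
\[
HKk_s\ge\max_{0\le z\le\bar z}G_{t,y}(z)-o(1).
\]
Now $G_{t,y}(0)\ge\alpha(1+\eta)\phi(1+\eta)>0$, so the number of intervals stays bounded. By Lemma \ref{lem:J}, the sum over the intervals telescopes:
\[
HK\sum_sk_s\ge J\big(\log(e^{b\eps}-\eta)\big)-J\big(\log(1+\eta)\big)-o(1).
\]
Undoing the rescaling of $K$ and letting $\eta\to0$ completes the proof. \qed

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

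Fix $\bar I>I(\eps)$ and $\eta\in(0,\frac14)$. By Lemma \ref{lem:cont}, there are chains $P^0,P^1$ on $\{1,\dots,d\}$ such that $V_{P^1}(x_0)>V_{P^0}(x_0)+\eps$ and $\sum_ik_i<\bar I$, where $k_i=\KL(P^0_i\|P^1_i)$. Choose positive integers $n_i$, with sum $n$, such that $k_i/n_i\le\bar I/n$. Put $M=\prod_in_i$ and $A'=M\lfloor A/M\rfloor$.

\paragraph{The instances.} A \emph{block} has states $(i,c)$ for $1\le c\le n_i$. Every action at $(i,c)$ pays the reward of $i$. A \emph{label} is a tuple $(c_1,\dots,c_d)$ with $1\le c_i\le n_i$. The first $A'$ actions at $(i,c)$ are divided equally among the labels with $c_i=c$. The remaining actions receive arbitrary labels. An action at $(i,c)$ with label $(c_1,\dots,c_d)$ leads to $(x,c_x)$ with probability $P^0_i(x)$. Every policy therefore has value $V_{P^0}(i)$ at $(i,c)$.

Draw a random set $\omega$ of $d$ pairs as follows. Pick a uniform label. At each $(i,c_i)$, pick uniformly one of the first $A'$ actions carrying that label. A given pair at a copy of $i$ lies in $\omega$ with probability at most $1/(n_iA')$. To \emph{activate} the block, replace $P^0$ by $P^1$ at the pairs of $\omega$. After activation, $V^*(x_0,c_{x_0})\ge V_{P^1}(x_0)$, while a policy that avoids $\omega$ keeps its old value.

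The MDP consists of $B=\lfloor S/n\rfloor$ blocks and some unused absorbing states. Independently, block $j$ receives a set $\omega_j$ and is activated with probability $\eta$. Let $\xi_j$ indicate activation.

Suppose that an algorithm makes $T\le(1-4\eta)SAL/\bar I$ queries. Let $Z_j$ be the log-likelihood ratio of $P^0$ against $P^1$, summed over all samples at pairs of $\omega_j$. Let $C_j$ be the sum of the corresponding numbers $k_i$. Call block $j$ \emph{ambiguous} if $|Z_j|\le(1-\eta)L$ and, in the case of policy learning, the returned policy avoids $\omega_j$.

\paragraph{Many blocks are ambiguous.} The count estimates in this paragraph hold with probability $1-o(1)$. There are $(1-\eta-o(1))B$ inactive blocks. Given $\xi$ and the transcript, which includes the algorithm's randomness, the sets $\omega_j$ of inactive blocks are independent and have their prior law. The conditional expectation of $\sum_{j:\xi_j=0}C_j$ is thus at most
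\[
\frac{\bar IT}{nA'}\le(1-4\eta+o(1))BL.
\]
By Markov's inequality, the conditional expected number of inactive blocks with $C_j>(1-2\eta)L$ is eventually at most $(1-2\eta)B$. Its conditional variance is at most $B$. So at least $(\eta-o(1))B$ inactive blocks have $C_j\le(1-2\eta)L$.

The returned policy meets $\omega_j$ in an inactive block with probability at most $d/A'=o(1)$. Moreover, given $(\xi,\omega)$ with $\xi_j=0$, the running difference $Z_j-C_j$ is a martingale. Its predictable variance is at most a fixed multiple of $C_j$. Stop it before $C_j$ would exceed $(1-2\eta)L$, and apply Chebyshev's inequality:
\[
\P\big(\xi_j=0,\ C_j\le(1-2\eta)L,\ |Z_j-C_j|>\eta L\big)=O(1/L)=o(1).
\]
These two exceptions affect $o(B)$ blocks. So at least $\eta B/2$ blocks are ambiguous.

\paragraph{Conclusion.} Condition now on the transcript and on all $\omega_j$, which together determine the ambiguous blocks. The $\xi_j$ are conditionally independent, with odds $\frac\eta{1-\eta}e^{-Z_j}$. In an ambiguous block, each value of $\xi_j$ has probability at least $\frac\eta2e^{-(1-\eta)L}$.

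At least one of these two values makes the output incorrect. For policy learning, it is $\xi_j=1$. For value learning, the two possible values of $V^*(x_0,c_{x_0})$ differ by more than $\eps$, so no estimate is within $\eps/2$ of both.

Since $Se^{-(1-\eta)L}\ge\delta S^\eta$, the failure probability is at least
\[
(1-o(1))\big(1-e^{-c\delta S^\eta}\big)\ge(2-o(1))\delta
\]
for a fixed $c>0$. The last step uses concavity in $\delta\in(0,\frac12]$. So for large $S,A$, some instance has failure probability greater than $\delta$. Let $\eta\to0$ and $\bar I\downarrow I(\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:nonadaptive}}

Take an absorbing state $s^B$ with reward $0$, and $S-1$ states with reward $1$. A \emph{safe} action stays in place. A \emph{risky} action moves to $s^B$ with probability $p$ and otherwise stays, where $p/(1-p)=2\psi(t)$ and $t=\beta\eps/\gamma$. By \eqref{eq:psi}, a risky action loses more than $\eps$ relative to a safe one. Since $1\le t\le\frac12\log K$, we have $\psi(t)\le4\Psi_-$. Hence $1-p\ge e^{-8\Psi_-}$.

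Independently at each of the $S-1$ states, make one of the two least sampled actions safe, chosen uniformly. Make all other actions risky. If the algorithm uses $T$ samples, then at half or more of these states the two candidates together receive at most $n=4T/((S-1)A)$ samples.

At such a state, under either choice, neither candidate shows a move to $s^B$ with probability at least $(1-p)^n$. The Bayes error there is therefore at least $\frac12e^{-8n\Psi_-}$. The states form independent testing problems, so correctness requires
\[
\exp\Big(-\frac{S-1}4e^{-8n\Psi_-}\Big)\ge1-\delta\ge e^{-2\delta}.
\]
Thus $8n\Psi_-\ge\log\frac{S-1}{8\delta}$, which is the claimed bound. \qed

\end{document}
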